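# HOW MUCH CAN A SPARSE ROUTER SAY ABOUT THE TEXT IT DISCARDS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that keeps $b$ of $m$ blocks can hide about $b\log(m/b)$ nats in the positions it selects. A top-$b$ router obeys a constraint that this count ignores: masking discarded blocks leaves its selection unchanged. We call such routers stable and determine how much of the side channel remains. With independent blocks, the capacity is asymptotically one nat per retained block, regardless of document length and vocabulary size. With dependency neighborhoods of size $d$, it is $b\log d+\Theta(b)$. For fixed $b$, we determine the capacity under every $\beta$-mixing rate up to $O(\log\log m)$. Exponential mixing gives $b\log\log m+O(1)$. Mixing at rate $t^{-\kappa}$ gives $\max\{b/(1+\kappa),\,b-\kappa\}\log m$ to leading order, with a transition at budget $1+\kappa$. We also obtain a single frozen predictor for all stable routers and a label-free audit for unstable ones.

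## 1 INTRODUCTION

A router reads a year of maintenance logs and keeps the earliest alarm. The entry is dated in December. A downstream model that has learned the router's habit correctly reports that the plant ran without incident for eleven months. A person shown only that entry could not infer this. The information came from the act of selection.

Anonymous (2026) shows that this channel can be wide. Their Proposition 5 assigns a position pattern to each answer, and their Theorem 17 counts the patterns. Their encoder is unrestricted, so a discarded block may steer the selection. The same paper uses masking to evaluate the predictor. We apply masking to the router and ask: **if masking the discarded text never changes the route, how much can the route still say?**

We measure how unlikely a correct answer can be to someone who takes the retained text at face value. The resulting capacity is governed by dependence inside the document.

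| Document source | Capacity of stable routers, in nats |
|---|---|
| Independent blocks | $b+O(\sqrt b)$ |
| Dependency neighborhoods of size $d$ | $b\log d+\Theta(b)$ |
| Exponential mixing | $b\log\log m+O(1)$ |
| Mixing at rate $t^{-\kappa}$ | $\max\{b/(1+\kappa),\,b-\kappa\}\log m+O(\log\log m)$ |
| Unrestricted | $b\log m+O(1)$ |

Each row is both an upper and a lower bound for large $m$. The last three rows fix $b$. Without stability, even independent blocks reach the last row. We make three contributions.

1. **Independent blocks allow one nat per retained block (Section 3).** The constant is optimal, and the bound controls every test of the discarded text. It also bounds the loss from freezing one predictor.
2. **Two masked views certify a router (Section 4).** Under local dependence, neighborhood size replaces document length. The guarantee extends to arbitrary routers through an observable failure rate.
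3. **Long-range dependence reopens the channel (Section 5).** One formula covers every mixing rate. Above a critical budget, rare long dependencies matter more than the dependencies in a typical document.

## 2 Problem Setup

Fix the query. A document $X=(X_1,\dots,X_m)$ has blocks in a finite alphabet of arbitrary size. A *view* $x_W$ lists the positions in $W\subseteq[m]$ and their contents. A router maps every view to a set $g(x_W)\subseteq W$ of size at most $b$, where $b\ge1$. Logarithms are natural.

**Definition 1 (Stable router).** A router is stable if $g(x_{W'})=g(x_W)$ whenever $g(x_W)\subseteq W'\subseteq W$.

This is the stability condition from sample compression (Bousquet et al., 2020; Campi & Garatti, 2023). A *top-$b$ router* scores each block from its content and position and keeps the best $b$, with fixed tie-breaking. It is stable. So is a router that keeps the best-scoring subset. Unions over heads preserve stability, as do retrieval rounds whose scores depend on earlier retained blocks, with $b$ counting all retained blocks.

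The predictor receives the transcript $T=(g(X),X_{g(X)})$. For a possible transcript $\sigma=(S,x_S)$ with $|S|\le b$, write

$$\mu(\sigma)=\Pr(X_S=x_S),\qquad \pi(\sigma)=\Pr(g(X)=S\mid X_S=x_S).$$

Thus $\Pr(T=\sigma)=\mu(\sigma)\pi(\sigma)$. For an answer $Y$, the *literal reader* is

$$h_{\rm lit}(y\mid\sigma)=\Pr(Y=y\mid X_S=x_S).$$

It knows the source and sees both contents and positions, but ignores why they were selected. It is the population version of the evaluator of Jethani et al. (2021).

**Definition 2 (Unsupported accuracy and capacity).** The unsupported accuracy of a predictor $h$ at level $\alpha\in(0,1]$ is

$$\Pr[\,h(T)=Y\text{ and }h_{\rm lit}(Y\mid T)\le\alpha\,].$$

The capacity $\mathsf C$ of a class of sources is the supremum of $\log(1/\alpha)$ at which some source in the class, answer, stable router, and predictor have unsupported accuracy at least $1/2$.

For example, reliably choosing among $n$ answers that look equally likely to the literal reader requires capacity at least $\log n$.

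**Proposition 3 (Reduction to selection probabilities).** *For a fixed source and router, the largest unsupported accuracy is*

$$\Phi(\alpha)=\sum_\sigma\mu(\sigma)\min\{\pi(\sigma),\alpha\}.\tag{1}$$

*Moreover, $\Pr(E_{g(X)})\le\Phi(\alpha)$ for every family of events $E_S$ with $\Pr(E_S\mid X_S)\le\alpha$.*

Let $N_b=\sum_{j\le b}\binom mj$. Every router satisfies $\Phi(\alpha)\le\min\{1,\alpha N_b\}$. For $b<m$, an unrestricted router attains this bound on independent uniform blocks in $\mathbb Z_{N_b}$ by encoding their sum. This recovers the position count of Anonymous (2026).

## 3 Why Independent Blocks Allow Only One Nat Each

### 3.1 Document length disappears

**Theorem 4 (One nat per retained block).** *Suppose the blocks are independent and $g$ is stable. For $0<\theta\le1$,*

$$\sum_{\sigma=(S,x_S)}\mu(\sigma)\,\theta^{|S|}\pi(\sigma)^\theta\le1.\tag{2}$$

*Consequently $\Phi(\alpha)\le\theta^{-b}\alpha^{1-\theta}$, and*

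$$\mathbb E\log\frac1{\pi(T)}\le\mathbb E|g(X)|,\qquad \Phi(e^{-L})\le e^{-L}\Big(\frac{eL}b\Big)^b\quad(L\ge b).\tag{3}$$

*As $m\to\infty$, top-$b$ routers on suitable independent sources attain the first bound in (3) and come within a factor $e\sqrt b$ of the second. For sufficiently large $m$,*

$$b\le\mathsf C\le b+\sqrt{2b\log2}+\log2.$$

The proof masks blocks at random. A transcript that often wins on the full document wins even more often against fewer competitors, yet each view has only one winner.

### 3.2 One frozen predictor serves every stable router

Given $K$ sources with risks $R_e$, Anonymous (2026) compares the refitted value $V(g)=\inf_h\max_eR_e(g,h)$ with the frozen value $V_{h_0}(g)=\max_eR_e(g,h_0)$. Their Proposition 13 takes the adaptation gap $V_{h_0}-V$ as an input. We bound it for unclipped log loss.

**Corollary 5 (Frozen prediction and valid tests).** *Suppose each source has independent blocks.*

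1. *The average $h_0$ of the $K$ literal readers satisfies $V_{h_0}(g)\le V(g)+b+\log K$ for every stable $g$.*
2. *If $K=1$ and $(Y,X_A)$ is independent of the blocks outside $A$, then $V_{h_0}(g)\le V(g)+\mathbb E|g(X)\cap A|$.*
3. *Let $0<\delta<1$ and $L=b+\sqrt{2b\log(1/\delta)}+\log(1/\delta)$. Any test with level $e^{-L}$ conditional on each fixed $X_S$ has level $\delta$ when a stable router chooses $S$.*

The second statement shows that retained filler cannot serve as a codebook for the relevant text.

## 4 How Two Masked Views Certify a Router

A graph on $[m]$ is a *dependency graph* if disjoint sets with no edge between them index independent collections of blocks. Write $N[S]$ for $S$ together with its neighbors. Assume $|N[\{i\}]|\le d$ for every $i$.

Scores computed from contextual representations need not be stable, so this section allows any router. Given $S=g(X)$, form a set $I$ by including each position outside $N[S]$ independently with probability $1/(2d)$. Run the router on

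$$W_1=S\cup I,\qquad W_2=[m]\setminus N[I].$$

Both views contain $S$. The audit *fails* if either run returns a different set. Its failure probability $\eta$ can be estimated from unlabeled documents.

**Theorem 6 (Neighborhood size replaces length).** *Every router satisfies*

$$\Phi(\alpha)\le\eta+\sqrt{\alpha\,(2ed)^b}.$$

*Stable routers have $\eta=0$. For sufficiently large $m$, the capacity of sources with such a graph satisfies*

$$b\log(ed)\le\mathsf C\le b\log(2ed)+\log4.$$

The two views are independent given the retained blocks. The proof counts winners in each view and combines the counts by Cauchy–Schwarz.

## 5 How Long-Range Dependence Reopens the Channel

### 5.1 One scale determines the capacity

Let $\beta(t)$ be the maximum over $i$ of the total variation distance between the law of $(X_{\le i},X_{>i+t})$ and the product of its two marginals. Fix a nonincreasing rate $\bar\beta:\mathbb N\to[0,1]$ and consider all sources with $\beta\le\bar\beta$. Stationarity is not assumed.

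Set $\epsilon(t)=m\bar\beta(t)/t$ for $t\le m$, and $\epsilon(t)=0$ for $t>m$. This bounds the error from treating passages separated by $t$ blocks as independent. Define

$$M=\max\Big\{1,\ \max_{1\le t\le m}t^b\min\{1,\epsilon(t)\}\Big\}.$$

**Theorem 7 (Capacity under every mixing rate).** *For $m\ge3$, with constants depending only on $b$,*

$$\log M-O(1)\le\mathsf C\le\log M+O(\log\log m).$$

*Stationary binary sources attain the lower bound. More precisely, there are $c_b,\delta_b>0$ such that every integer $t_0\ge1$ with $\epsilon(t_0)\le\delta_b$ satisfies*

$$e^{\mathsf C}\le c_b\,t_0^b\Big[1+\sum_{j\ge0}(j+1)^b\,2^{jb}\,\epsilon(2^jt_0)\Big].\tag{4}$$

To interpret $M$, consider a burst of $t$ alarms. The mixing rate allows one somewhere in the document with probability about $\min\{1,\epsilon(t)\}$. It contains about $t^b$ sets of $b$ alarms. A literal reader shown $b$ nearby alarms therefore suspects a burst, while a predictor that knows the router may be able to rule one out.

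A single approximation by independent passages cannot prove the upper bound, because its rare failures may contain $m^b$ plausible transcripts. We instead fix one family of likely transcripts and bound, at every scale, how many of them a document contains.

### 5.2 Polynomial mixing has a critical budget

**Corollary 8 (Exponential and polynomial mixing).** *Fix $b$ and $\ell,\kappa>0$, and let $m\to\infty$.*

1. *If $\bar\beta(t)=e^{-t/\ell}$, then $\mathsf C=b\log\log m+O(1)$.*
2. *If $\bar\beta(t)=t^{-\kappa}$ and $b<1+\kappa$, then $\mathsf C=\frac b{1+\kappa}\log m+O(1)$.*
3. *If $\bar\beta(t)=t^{-\kappa}$ and $b\ge1+\kappa$, then $\mathsf C=(b-\kappa)\log m+O(\log\log m)$.*
4. *If $\bar\beta\equiv1$, then $\mathsf C=b\log m+O(1)$.*

Below the critical budget, each retained block adds $(\log m)/(1+\kappa)$ nats to leading order. Above it, each adds the full $\log m$ available to an unrestricted encoder. No special router is needed.

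**Proposition 9 (Top-$b$ routers suffice).** *Every lower bound in Corollary 8 is attained by a top-$b$ router on a stationary source.*

## 6 Related Work

**Encoding in selections.** Jethani et al. (2021) show that a mask can encode a label and propose an evaluator trained on random masks. Oosterhuis et al. (2024) characterize selectors with no leakage, and Puli et al. (2024) define and detect encoding. Anonymous (2026) counts the messages of an unrestricted router. We quantify the channel for stable routers, which generally do leak.

**Stable compression.** Stability removes a logarithm from generalization bounds (Bousquet et al., 2020; Hanneke & Kontorovich, 2021). Campi & Garatti (2023) sharply bound the probability that a new sample changes the compression. The closest information bound is due to Haghifam et al. (2021), who prove that conditional mutual information given an i.i.d. supersample is at most $2b\log2$. Theorem 4 controls arbitrary events and has an optimal constant. It gives a post-selection correction in the sense of Rogers et al. (2016). Dagan et al. (2019) study compression risk under weak dependence. We know of no earlier counterpart to the capacity laws in Theorems 6 and 7.

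**Proof techniques.** Counting winners in a random subsample follows Clarkson & Shor (1989). Lemma 10 is a known consequence of the inequality of Finner (1992). Approximation by independent passages is standard (Yu, 1994). Our moment calculation follows the pattern used for subgraph counts by Janson et al. (2004).

## 7 Conclusion

A stable router can say about one nat per retained block beyond the literal text when blocks are independent. Local dependence adds the logarithm of the neighborhood size. Slowly decaying dependence restores almost the whole position channel at large budgets.

These are worst-case statements about probabilistic support. They do not show that trained routers use the channel, and even one nat can carry a binary answer. Three questions remain open: the constant between $e$ and $2e$ in Theorem 6, the $O(\log\log m)$ term in Theorem 7, and mixing bounds for budgets that grow with $m$.

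## A Complete Proofs

A *$q$-random set* includes each eligible position with probability $q$, independently of the other positions and of the document.

### A.1 Proof of Proposition 3

For each $\sigma$, the probability $\Pr(T=\sigma,E_S)$ is at most both $\mu(\sigma)\pi(\sigma)$ and $\mu(\sigma)\alpha$. Summing proves the event bound. Unsupported accuracy is the case

$$E_S=\{Y=h(S,X_S),\ h_{\rm lit}(Y\mid S,X_S)\le\alpha\}.$$

For equality, let $Y=g(X)$ with probability $\min\{1,\alpha/\pi(T)\}$, and let $Y=\bot$ otherwise. Then $h_{\rm lit}(S\mid\sigma)=\min\{\pi(\sigma),\alpha\}$. The predictor that outputs $S$ has unsupported accuracy $\Phi(\alpha)$. □

Two lower bounds below use an immediate consequence of (1). For any event $F$,

$$\Pr(F,T=\sigma)\le\alpha\mu(\sigma)\text{ for all }\sigma\quad\Longrightarrow\quad\Phi(\alpha)\ge\Pr(F).\tag{5}$$

### A.2 Proofs for Section 3

**Lemma 10 (Random projections).** *Let $A$ be a subset of a finite product probability space. Let $A_B$ be its projection onto a $\theta$-random set $B$ of coordinates. Then $\mathbb E\,P(A_B)\ge P(A)^\theta$.*

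*Proof.* Induct on the number of coordinates. The case of no coordinates is trivial, as is $P(A)=0$. Let $a_z$ be the measure of the section of $A$ with last coordinate $z$. Let $u\ge\max_za_z$ be the measure of the union of the sections. Conditioning on whether $B$ contains the last coordinate gives

$$\mathbb E\,P(A_B)\ge\theta\,\mathbb E_za_z^\theta+(1-\theta)u^\theta\ge\theta P(A)u^{\theta-1}+(1-\theta)u^\theta\ge P(A)^\theta.$$

The last step is the weighted arithmetic–geometric mean inequality. □

#### A.2.1 Proof of Theorem 4, upper bounds

Let $W\subseteq[m]$ be $\theta$-random. Fix $\sigma=(S,x_S)$, and let $A$ be the set of completions $y$ with $g(x_S,y)=S$. Its measure is $\pi(\sigma)$. If $S\subseteq W$, $X_S=x_S$, and $X_{W\setminus S}\in A_{W\setminus S}$, then stability gives $g(X_W)=S$. By Lemma 10, the view $X_W$ produces $\sigma$ with probability at least $\mu(\sigma)\theta^{|S|}\pi(\sigma)^\theta$. These events are disjoint, which proves (2).

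Since $\min\{\pi,\alpha\}\le\pi^\theta\alpha^{1-\theta}$, we get $\Phi(\alpha)\le\theta^{-b}\alpha^{1-\theta}$. Taking $\theta=b/L$ gives the second bound in (3).

Inequality (2) also reads $\mathbb E[\theta^{|g(X)|}\pi(T)^{\theta-1}]\le1$. By Jensen's inequality,

$$(1-\theta)\,\mathbb E\log(1/\pi(T))\le\mathbb E|g(X)|\log(1/\theta).$$

Divide by $1-\theta$ and let $\theta\uparrow1$ to get the first bound in (3).

Finally, put $x=\log(1/\delta)/b$ and $L=b(1+\sqrt{2x}+x)$. Since $L/b<e^{\sqrt{2x}}$,

$$\Phi(e^{-L})<e^{-L+b+b\sqrt{2x}}=\delta.\tag{6}$$

The choice $\delta=1/2$ bounds the capacity. The lower bounds are the case $d=1$ of A.3.2. □

#### A.2.2 Proof of Corollary 5

In each source, $h_{\rm lit}(y\mid\sigma)\ge\pi(\sigma)\Pr(Y=y\mid T=\sigma)$. By (3), the literal reader has risk at most $H(Y\mid T)+\mathbb E|g(X)|$. Every predictor has risk at least $H(Y\mid T)$. Averaging $K$ readers costs at most $\log K$, which proves the first statement.

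For the second, condition on $X_{A^c}=z$. The router $g_z(x_W)=g(x_W,z)\cap A$ is stable on $A$. By stability, its transcript $T_z$ and $z$ determine $T$. The literal reader depends only on $T_z$. Applying the preceding bound to $g_z$ and averaging gives risk at most

$$H(Y\mid T_z,X_{A^c})+\mathbb E|g(X)\cap A|\le H(Y\mid T)+\mathbb E|g(X)\cap A|.$$

The third statement follows from (6) and Proposition 3. □

### A.3 Proofs for Section 4

#### A.3.1 Proof of Theorem 6, upper bound

Put $q=1/(2d)$. Fix $\sigma$ and $I\subseteq[m]\setminus N[S]$. Define

$$\rho_k=\Pr(g(X_{W_k})=S\mid X_S=x_S),\qquad f=\Pr(g(X)=S,\text{ the audit fails}\mid X_S=x_S).$$

The collection $X_I$ is independent of $X_{W_2}$, and $S\subseteq W_2$. Hence both views return $S$ with conditional probability $\rho_1\rho_2$. It follows that $\pi\le f+\rho_1\rho_2$, so

$$\min\{\pi,\alpha\}\le f+\sqrt{\alpha\rho_1\rho_2}.$$

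Average over $I$, sum against $\mu$, and apply Cauchy–Schwarz:

$$\Phi(\alpha)\le\eta+\sqrt{\alpha\Sigma_1\Sigma_2},\qquad\Sigma_k=\sum_\sigma\mu(\sigma)\,\mathbb E_I\rho_k.$$

Let $B\subseteq[m]$ be $q$-random. The set $B\setminus N[S]$ has the law of $I$ and is independent of $B\cap N[S]$. The events $\{B\cap N[S]=S,\ g(X_B)=S\}$ are disjoint as $S$ varies, so

$$\big(q(1-q)^{d-1}\big)^b\,\Sigma_1\le1.$$

The events $\{B\cap N[S]=\varnothing,\ g(X_{[m]\setminus N[B]})=S\}$ are also disjoint, so $(1-q)^{db}\Sigma_2\le1$. Since $(1-q)^{2d-1}\ge1/e$, we obtain $\Sigma_1\Sigma_2\le(2ed)^b$. When $\eta=0$, the condition $\Phi(\alpha)\ge1/2$ forces $1/\alpha\le4(2ed)^b$. □

#### A.3.2 Proof of Theorems 4 and 6, lower bounds

Split the document into independent groups of $d$ blocks, and set leftover blocks to zero. A group is active with probability $p=m^{-1/2}$ and is otherwise zero. An active group draws a uniform level $J\in[m]$ and a uniform peak position. The peak has value $J+1$, and its other blocks have value $J$.

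The router visits the groups in order. From each it keeps the largest visible nonzero block, if any, with ties broken by position. It stops after keeping $b$ blocks. This router is stable.

With probability tending to one, it keeps $b$ peaks with values in $\{2,\dots,m\}$. A fixed block with such a value is the peak of its group with conditional probability $1/d$. Thus $\pi(T)=d^{-b}(1-p)^G$, where $G$ counts inactive groups before the last retained block.

The variable $-G\log(1-p)$ converges in law to a sum $\Gamma$ of $b$ independent unit exponentials. Since $\Phi(\alpha)=\mathbb E\min\{1,\alpha/\pi(T)\}$,

$$\Phi(d^{-b}e^{-L})\to\Pr(\Gamma>L)+e^{-L}\frac{L^b}{b!}=e^{-L}\sum_{j=0}^b\frac{L^j}{j!}.$$

At $L=b$ this Poisson probability exceeds $1/2$ (Teicher, 1955). Hence $\mathsf C\ge b\log(ed)$ for large $m$.

For $d=1$, the same calculation applies to the top-$b$ router that prefers nonzero blocks and breaks ties by position. The inequality $b!\le e\sqrt b\,(b/e)^b$ gives the factor claimed in Theorem 4. Fatou's lemma gives $\liminf\mathbb E\log(1/\pi(T))\ge b$. □

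### A.4 Proofs for Section 5

Here $c$ denotes a constant that depends only on $b$ and may change between lines.

#### A.4.1 Proof of Theorem 7, upper bounds

At scale $t$, cut $[m]$ into consecutive cells of length $t$, with the last possibly shorter. Delete the cells whose indices lie in one residue class modulo $b+1$. Call the remaining set a *layout* and its maximal intervals *passages*. We use three facts.

- Every set of at most $b$ positions lies in one of the $b+1$ layouts.
- Passages have at most $bt$ positions and are separated by gaps of $t$ positions.
- The law of the passages is within total variation $\epsilon(t)$ of the product of their marginals. Indeed, there are at most $m/t$ gaps, and splitting at each costs at most $\beta(t)$.

Choose $\delta=\delta_b>0$ with $(b+1)(\delta+2^b\sqrt{3\delta})\le1/4$, and suppose $\epsilon(t_0)\le\delta$.

Let $V$ be a layout at scale $t_0$. For $S\subseteq V$, let $V(S)$ be the union of its passages that miss $S$. Call $\sigma=(S,x_S)$ *heavy for $V$* if

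$$\rho_V(\sigma):=\Pr\big(g(x_S,X_{V(S)})=S\big)\ge2\delta.$$

Here $X_{V(S)}$ has its unconditional law, so heaviness is a fixed property of $\sigma$.

**Step 1: the selected transcript is usually heavy.** Fix $V$ and make its passages independent. Treat each passage as one block. The router $\bar g$ that returns the passages met by $g$ is stable and has budget $b$. Let $\bar\pi$ be the selection probability of its realized transcript, and let $\sigma$ be the transcript of $g$ on $X_V$.

Resample the passages that $\bar g$ discarded. If $\bar g$ makes the same selection, stability shows that $g$ returns its output on the retained passages alone, which is $S$. It still returns $S$ after the other blocks of those passages are masked. Therefore $\bar\pi\le\rho_V(\sigma)+\delta$, where $\delta$ accounts for the change of law.

If $\sigma$ is not heavy, then $\bar\pi\le3\delta$. Theorem 4 with $\theta=1/2$ bounds the probability of this by $2^b\sqrt{3\delta}$. Returning to the true law adds at most $\delta$.

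For some layout $V$ we have $g(X)\subseteq V$, and then $g(X_V)=g(X)$. A union bound shows that $T$ is heavy for some layout with probability at least $3/4$. Let $Z$ count the sets $S$ for which $(S,X_S)$ is heavy for some layout. By (1),

$$\Phi(\alpha)\le\tfrac14+\alpha\,\mathbb EZ.\tag{7}$$

**Step 2: a partial transcript has few heavy extensions.** Fix $V$, an integer $t\ge bt_0$, and a layout $V'$ at scale $t$. Call the intersections of $V$ with passages of $V'$ *pieces*. Each has size at most $D=bt$. Let $\widetilde P$ make the pieces independent. It is within $\epsilon(t)\le\delta$ of their true law.

A passage of $V$ has length at most $t$, so it cannot meet two passages of $V'$. Hence, for $S\subseteq V\cap V'$, every piece that misses $S$ lies in $V(S)$. If $\sigma$ is heavy for $V$ and $O$ is any union of such pieces, stability gives

$$\widetilde P\big(g(x_S,X_O)=S\big)\ge\delta.\tag{8}$$

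Condition on the contents of some pieces, called old. Fix a set $S_1$ of old positions and $j\le b-|S_1|$. We claim that

$$\widetilde{\mathbb E}\,\#\{S_2:\ |S_2|=j,\ (S_1\cup S_2,X_{S_1\cup S_2})\text{ is heavy for }V\}\le\frac{(e(D+1))^j}\delta,\tag{9}$$

where $S_2$ ranges over positions in the new pieces.

Let $B$ be a $q$-random set of those positions, with $q=1/(D+1)$. Fix $S_2$ and contents that make $S=S_1\cup S_2$ heavy. The set $B$ meets the pieces touched by $S_2$ in exactly $S_2$ with probability at least

$$q^j(1-q)^{jD}\ge(e(D+1))^{-j}.$$

Let $O$ be the union of the other new pieces. Independently, the event in (8) has probability at least $\delta$. When both events occur, $S\subseteq S_1\cup B\subseteq S\cup O$, so $g(X_{S_1\cup B})=S$. These outcomes are disjoint as $S_2$ varies, which proves (9).

**Step 3: the number of heavy transcripts has a small tail.** Let $Z'$ count the sets inside $V\cap V'$ that are heavy for $V$. Fix an integer $r\ge1$. Given the contents of at most $rb$ old pieces, (9) bounds the conditional mean of $Z'$ by

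$$\delta^{-1}\sum_{i+j\le b}(rbD)^i\,(e(D+1))^j\le c(rt)^b.$$

For $k<r$, expand $(Z')^k$ as a sum over $k$-tuples of sets. For each tuple, condition on the pieces that it touches. This gives

$$\widetilde{\mathbb E}(Z')^{k+1}\le c(rt)^b\,\widetilde{\mathbb E}(Z')^k.$$

Thus $\widetilde{\mathbb E}(Z')^r\le(c(rt)^b)^r$, and Markov's inequality gives $\widetilde P(Z'>ec(rt)^b)\le e^{-r}$.

The count $Z$ is at most the sum of $Z'$ over the $(b+1)^2$ pairs $(V,V')$. Under the true law, we obtain

$$\Pr\big(Z>c(rt)^b\big)\le(b+1)^2\big(\epsilon(t)+e^{-r}\big).\tag{10}$$

**Step 4: sum over scales.** Let $z_j$ be the threshold in (10) for $t=2^jbt_0$ and $r=2b(j+1)$. Since $\epsilon$ is nonincreasing,

$$\mathbb EZ\le z_0+\sum_{j\ge0}z_{j+1}\Pr(Z>z_j)\le c\,t_0^b\sum_{j\ge0}(j+1)^b\,2^{jb}\big(\epsilon(2^jt_0)+4^{-jb}\big).$$

The terms containing $4^{-jb}$ have a bounded sum. By (7), $\Phi(\alpha)\ge1/2$ implies $1/\alpha\le4\mathbb EZ$. This proves (4).

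Now choose the least $t_0$ with $\epsilon(t_0)\le\delta$. Either $t_0=1$ or $M\ge\delta(t_0-1)^b$, so $t_0^b\le cM$. Each quantity $(2^jt_0)^b\epsilon(2^jt_0)$ is at most $M$ and vanishes for $j>\log_2m$. Hence $e^{\mathsf C}\le cM(\log m)^{b+1}$. □

#### A.4.2 Proof of Theorem 7, lower bound

Fix $t\le m$. Since $\mathsf C\ge0$, we may assume that $t$ exceeds a constant depending on $b$. Set

$$n=\lfloor m/t\rfloor,\qquad w=\Big\lfloor\frac t{2b}\Big\rfloor,\qquad \lambda=\frac{\log(10b)}{w\,n^{1/b}}\le1,\qquad p=\frac{\min\{1,\epsilon(t)\}}{20m}.$$

Each position in $\mathbb Z$ receives a background one with probability $\lambda$ and starts a burst of $t$ ones with probability $p$. All these choices are independent. Uncovered positions are zero. The document is the restriction of this stationary process to $[m]$.

No burst crosses a gap of length $u\ge t$, so $\beta(u)=0$. For $u<t$, deleting the bursts that cross the gap makes the two sides independent. The deletion changes the document with probability at most $tp$. It therefore moves the joint law by at most $tp$ and the product of marginals by at most $2tp$. Thus

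$$\beta(u)\le3tp\le\bar\beta(t)\le\bar\beta(u).\tag{11}$$

Fix $n$ disjoint intervals of length $bw$ in $[m]$. The router finds the first interval with at least $b$ visible ones and keeps its first $b$ ones. It keeps nothing if no interval qualifies. This router is stable.

Let $F$ be the event that no burst meets $[m]$ and some interval has at least $b$ background ones. Split each interval into $b$ parts of size $w$. By concavity, a part contains a background one with probability at least

$$1-e^{-\lambda w}\ge n^{-1/b}\Big(1-\frac1{10b}\Big).$$

Each interval therefore qualifies with probability at least $0.9/n$. The probability of no burst is at least $1-2mp\ge0.9$. Hence $\Pr(F)\ge0.9(1-e^{-0.9})>1/2$.

For a transcript that occurs on $F$, we have $\Pr(F,T=\sigma)\le\lambda^b$. At least $t/2$ burst starts would cover its entire interval, so $\mu(\sigma)\ge tp/4$. Now (5) applies with

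$$\alpha=\frac{4\lambda^b}{tp}\le\frac c{t^b\min\{1,\epsilon(t)\}}.$$

This gives $\mathsf C\ge\log(1/\alpha)$, trivially so if $\alpha>1$. Maximizing over $t$ completes the proof. □

#### A.4.3 Proof of Corollary 8

For exponential mixing, $t=\lfloor(\ell/2)\log m\rfloor$ has $\epsilon(t)\ge1$ for large $m$, which gives the lower bound. For the upper bound, take $t_0=\lceil2\ell\log m\rceil$. Then $\epsilon(2^jt_0)\le m^{-2^j}$, so the sum in (4) is bounded.

For polynomial mixing, $M=\max_{t\le m}\min\{t^b,\,mt^{b-1-\kappa}\}$. This has order $m^{b/(1+\kappa)}$ when $b<1+\kappa$, and order $m^{b-\kappa}$ otherwise. In the first case, take $t_0=\lceil(m/\delta_b)^{1/(1+\kappa)}\rceil$. Then $\epsilon(2^jt_0)\le\delta_b2^{-j(1+\kappa)}$, so the sum in (4) is again bounded.

For $\bar\beta\equiv1$, we have $M=m^b$ and $\mathsf C\le\log(2N_b)$. □

#### A.4.4 Proof of Proposition 9

For parts 3 and 4 of Corollary 8, take $t=m$ in A.4.2. There is one interval. On $F$, the router agrees with the top-$b$ router that prefers ones in that interval and breaks ties by position. The same estimates apply.

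For parts 1 and 2, take $t=\lfloor(\ell/2)\log m\rfloor$ and $t=\lfloor(m/9)^{1/(1+\kappa)}\rfloor$, respectively. Then $t\to\infty$, $t=o(m)$, and eventually $\epsilon(t)\ge9$.

Each position in $\mathbb Z$ independently starts a burst of length $t$ with probability $p=3/m$. A burst draws a uniform level $J\in[100]$ and a uniform set of $b$ peaks. It writes $J+1$ on its peaks and $J$ on its other positions. Each block holds the largest value written there, or zero. The argument for (11) gives $\beta\le\bar\beta$. The router keeps the $b$ largest values.

Put $a=\lceil t/(20b)\rceil$. Let $F$ be the event that:

- exactly one burst meeting $[m]$ has the highest level;
- that burst lies inside $[m]$ and has level below $100$;
- none of its peaks is among its first $a$ positions.

The number of bursts meeting $[m]$ tends to a Poisson variable of mean three. Union bounds for no burst, tied levels, level $100$, and an early peak give

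$$\liminf\Pr(F)\ge1-e^{-3}-0.045-0.03-0.05>1/2.$$

On $F$, the router keeps the peak set $S$ of that burst, with a common value $v\le100$. A union bound over its start gives

$$\Pr(F,T=\sigma)\le\frac{tp}{100\binom tb}.$$

At least $a$ starts would cover $S$. For each, consider the event that it starts a burst of level $v$ whose peaks avoid $S$, and that no other burst meets $S$. These events are disjoint, and each has probability at least $p/200$ for large $m$. Each makes $X_S$ identically $v$, so $\mu(\sigma)\ge ap/200$.

Thus (5) applies with $\alpha=40b/\binom tb$. This gives capacity at least $b\log t-O(1)$. □
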